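\documentclass[a4paper,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Zmc}{\mathcal{Z}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\NO}{\mathsf{N}_{\Omc}}
\newcommand{\dec}[1]{\Imc(#1,\mathsf{N}^\star_{\Omc})}
\newcommand{\gr}{\mathsf{gr}(\Omc)}
\newcommand{\open}[1]{\lfloor #1\rfloor}
\newcommand{\av}[2]{#1\,{:}\,#2}
\newcommand{\att}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\dlh}{DL-Lite$^{\mathcal{H}}_{\mathit{horn}}$}
\newcommand{\dla}{DL-Lite$^{\mathcal{H},@}_{\mathit{horn}}$}
\newcommand{\dlt}{DL-Lite$^{\mathcal{H},\mathbb{T},@}_{\mathit{horn}}$}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1~~}}

\begin{document}

\title{Convex Models for (Temporally) Attributed DL-Lite via Preimages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
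\maketitle

\begin{abstract}
Geometric models interpret the concepts and roles of an ontology as regions of
a vector space. Bourgaux, Ozaki and Pan stated that convex regions suffice for
every finite satisfiable attributed \dlh{} ontology without negative role
inclusions. They extended this to temporal attributes, provided that roles are
atemporal and that \att{before}, \att{after} and \att{between} are not used.
We obtain both results from one short construction, which maps a simplex into
an arbitrary model so that all preimages are convex. It needs no finite model
property, no result on existential rules and no translation of temporal
attributes, and it allows \att{before}, \att{after} and \att{between} on
concepts. We adopt two conventions that are implicit in the original proofs:
annotation names are unique, and the definition of a geometric model quantifies
only over the annotation vocabulary of the ontology. We show that the
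statements fail without either convention.
\end{abstract}

\section{Introduction}

A region-based embedding of a knowledge graph represents individuals by vectors
and relations by regions, so that ontological rules become inclusions between
regions. Guti\'errez-Basulto and Schockaert~\cite{GS18} formalised this idea as
\emph{geometric models} and proved that convex regions can represent every
finite model of a set of quasi-chained existential rules. Facts in a knowledge
graph also carry annotations, such as a source or a period of validity.
Attributed description logics (DLs)~\cite{KMOT18,BO19} and their temporal
extension~\cite{OKR19} let an ontology refer to them.

Bourgaux, Ozaki and Pan~\cite{BOP21} combined the two formalisms. Their main
results give convex geometric models for finite satisfiable attributed \dlh{}
ontologies without negative role inclusions, first without
time~\cite[Theorem~6]{BOP21} and then with restricted temporal
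attributes~\cite[Theorem~12]{BOP21}. Their proofs, the only ones we know of,
are chains of reductions. The ontology is grounded and renamed into plain
DL-Lite, the finite model property and the result of~\cite{GS18} are applied,
and the regions are translated back. With time, the temporal attributes are
first axiomatised by conjunctions over intervals, and a sequence of snapshots
is reconstructed at the end.

Of these steps we keep only the grounding. We take \emph{any} model, map a
simplex into its domain, and interpret each concept by its preimage. A role
becomes the product of the preimages of its domain and range. The map comes
from a decomposition of the simplex that Franke and Muthiah~\cite{FM18} used
for neural codes, and it makes every preimage convex. This has the following
outcomes.
\begin{itemize}
\item We prove directly that every finite satisfiable attributed \dlh{}
ontology without negative role inclusions has a convex geometric model
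(Theorem~\ref{thm:main}).
\item The same construction handles time when role specifiers are atemporal,
because preimages commute with the temporal semantics
(Theorem~\ref{thm:time}). The further assumption of~\cite{BOP21} that
\att{before}, \att{after} and \att{between} are absent is not needed.
\item Both theorems use two conventions that the proofs in~\cite{BOP21} rely on
but its definitions omit: annotation names are unique, and geometric models are
checked only on the annotation vocabulary of the ontology. Without them the
statements are false (Examples~\ref{ex:names}, \ref{ex:marker}
and~\ref{ex:global}). For the definitions as printed, and under the same
syntactic restrictions, our construction gives a convex model whenever there is
any geometric model (Proposition~\ref{prop:unrestricted}).
\end{itemize}

Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:convex} contains
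the construction, and Section~\ref{sec:time} applies it to time.
Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and
limitations. The appendix treats the definitions as printed. Neither it nor the
examples are needed for the two theorems.

\section{Attributed Description Logics and Their Geometric Models}
\label{sec:defs}

This section presents the setting of~\cite{BOP21} and reduces the problem to
finitely many axioms without variables.

\subsection{Attributed DLs}

We use disjoint sets of concept names $A$, role names $R$, individual names,
annotation names, object variables and set variables $X$. The letter $E$ stands
for a concept or role name.

\mypar{Syntax.}
A \emph{specifier} is a set variable, a \emph{closed} specifier
$[\av{p_1}{v_1},\dots,\av{p_n}{v_n}]$ or an \emph{open} specifier
$\open{\av{p_1}{v_1},\dots,\av{p_n}{v_n}}$. Here $p_i$ is an annotation name,
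and $v_i$ is an annotation name, an object variable or a \emph{projection}
$X.q$ with $q$ an annotation name. Expressions without variables are
\emph{ground}. We write a ground specifier as $[G]$ or $\open{G}$, where $G$ is
its set of pairs. For ground $S$ and $T$, the notation $S\Rightarrow T$ means
that $T$ is open and all its pairs occur in $S$.

A \emph{role} $P$ has the form $R@S$ or $R^-@S$, and $P^-$ denotes its inverse.
A \emph{basic concept} has the form $A@S$ or $\exists P$. A \dla{}
\emph{ontology} is a finite set of
\begin{itemize}
\item \emph{assertions} $A(a)@[G]$ and $R(a,b)@[G]$;
\item \emph{concept inclusions} $B_1\sqcap\dots\sqcap B_k\sqsubseteq C$, where
$k\geq1$, the $B_i$ are basic concepts, and $C$ is a basic concept or $\bot$;
\item \emph{role inclusions} $P\sqsubseteq Q$ and \emph{negative role
inclusions} $P\sqsubseteq\neg Q$, for roles $P,Q$.
\end{itemize}
An inclusion may have a \emph{prefix} $\av{X_1}{S_1},\dots,\av{X_n}{S_n}$ with
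closed or open $S_i$. The safety condition on variables in~\cite{BOP21} will
play no role.

\mypar{Semantics.}
An \emph{interpretation} $\Imc$ has a non-empty domain of individuals and a
non-empty domain of annotations, in which it interprets the two kinds of names.
An \emph{annotation set} is a finite binary relation on annotations. The set
$A^\Imc$ consists of pairs $(d,F)$, and $R^\Imc$ of triples $(d,d',F)$, where
$d,d'$ are individuals and $F$ is an annotation set. We write $E^\Imc[F]$ for
the set of individuals, or pairs of individuals, that occur in $E^\Imc$
with~$F$.

An \emph{assignment} $\Zmc$ maps object variables to annotations and set
variables to annotation sets. It turns the list in a closed or open specifier
into an annotation set $F$, where an entry $\av{p}{X.q}$ contributes all pairs
$(p^\Imc,v)$ with $(q^\Imc,v)\in\Zmc(X)$. The closed specifier \emph{matches}
only $F$, and the open one matches all annotation sets containing $F$. A
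variable $X$ matches only $\Zmc(X)$. The extension $(E@S)^{\Imc,\Zmc}$ is the
union of the sets $E^\Imc[F']$ over all $F'$ matched by $S$. We omit $\Zmc$ if
$S$ is ground.

The constructors $\cdot^-$, $\neg$, $\exists$, $\sqcap$ and $\bot$ denote
converse, complement, domain, intersection and the empty set. Assertions
express membership. An inclusion holds if it is a true containment under every
assignment that satisfies its prefix, meaning that each $S_i$ matches
$\Zmc(X_i)$. A \emph{model} of an ontology satisfies all its axioms.

\subsection{Geometric Models}

It is convenient to define geometric interpretations over arbitrary sets.

\begin{definition}[Geometric Interpretation]
A \emph{valuation} $\nu$ on a non-empty set $\Delta$ provides an element
$\nu(a)\in\Delta$ for each individual name $a$, and sets
$\nu(A@S)\subseteq\Delta$ and $\nu(R@S)\subseteq\Delta\times\Delta$ for all
$A$, $R$ and ground $S$. It must be \emph{monotone}: $S\Rightarrow T$ implies
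$\nu(E@S)\subseteq\nu(E@T)$. Constructors and ground axioms are evaluated as
above.

An $m$-dimensional \emph{geometric interpretation} is a valuation $\eta$ on
$\Reals^m$. It is \emph{convex} if all regions $\eta(E@S)$ are convex.
\end{definition}

In~\cite{BOP21}, role regions are moved to $\Reals^{2m}$ by a linear bijection
$f$, such as concatenation. This affects neither convexity nor satisfaction, so
we suppress~$f$. Every interpretation $\Imc$ induces a valuation, given by
$a\mapsto a^\Imc$ and $E@S\mapsto(E@S)^\Imc$, which satisfies the same ground
axioms as $\Imc$.

Axioms with variables are evaluated in an interpretation decoded from $\eta$.
Let $\NO$ be the set of annotation names in an ontology $\Omc$, and let the
\emph{marker} $\star$ be a fresh annotation name. Put $F^\star_{[G]}=G$ and
$F^\star_{\open{G}}=G\cup\{(\star,\star)\}$. The \emph{decoding} $\dec{\eta}$
has $\Reals^m$ as its individuals and the annotation names as its annotations.
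It interprets annotation names by themselves, individual names as $\eta$ does,
and $E$ by
\[
\{(t,F^\star_S)\mid t\in\eta(E@S),\ S\text{ a ground specifier over }\NO\}.
\]

\begin{definition}[Geometric Model]\label{def:model}
A geometric interpretation $\eta$ is a \emph{geometric model} of $\Omc$ if
$\dec{\eta}$ satisfies the axioms of $\Omc$ under all assignments over $\NO$,
that is, all assignments with values built from $\NO$.
\end{definition}

We can now state our two conventions.
\begin{description}
\item[(C1)] Distinct annotation names denote distinct annotations. We identify
each annotation name with its denotation.
\item[(C2)] Quantification in a decoding is confined to $\NO$, and so excludes
the marker. This applies to the assignments in Definition~\ref{def:model} and
to the non-temporal part of the annotation sets in
Definition~\ref{def:tmodel}.
\end{description}
The proofs in~\cite[Appendices~C and~D]{BOP21} rely on both. They ground with
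names that denote themselves, verify inclusions through finitely many ground
instances, and check the temporal condition for relations over $\NO$. The next
examples show that neither convention can be dropped.

\begin{example}\label{ex:names}
Consider the axioms
\[
A(a)@[\av pu],\qquad A@X\sqsubseteq B@[\av pu,\av r{X.q}],\qquad
B@[\av pu]\sqsubseteq\bot .
\]
If $p$ and $q$ are identified and all other names are distinct, the facts
$A(a)@[\av pu]$ and $B(a)@[\av pu,\av ru]$ form a model. In a decoding we have
$p\neq q$, so the assignment $X\mapsto\{(p,u)\}$ yields $B(a)@[\av pu]$, a
contradiction. Thus there is no geometric model.\hfill$\triangleleft$
\end{example}

\begin{example}\label{ex:marker}
The ontology
\[
R(a,b)@[\av pu],\qquad R(b,a)@[\av pv],\qquad
\exists R@X\sqcap\exists R^-@X\sqsubseteq\bot
\]
has a model consisting of its two facts. If a convex $\eta$ satisfies these
facts, then $\eta(R@\open{\,})$ contains $(\eta(a),\eta(b))$ and
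$(\eta(b),\eta(a))$, and hence their midpoint, which has the form $(z,z)$. The
assignment $X\mapsto\{(\star,\star)\}$ would violate the inclusion. A different
decoding would not help: any interpretation with $(z,z)$ in $R@\open{\,}$ has a
triple $(z,z,F)$ in $R$, and $X\mapsto F$ violates the
inclusion.\hfill$\triangleleft$
\end{example}

Let $\Zmc$ be an assignment over $\NO$ that satisfies the prefix of an
inclusion. By (C1), this condition does not depend on the interpretation. The
\emph{instance} given by $\Zmc$ drops the prefix and replaces each object
variable $x$ by $\Zmc(x)$, each specifier $X$ by $[\Zmc(X)]$, and each entry
$\av p{X.q}$ by the entries $\av pv$ with $(q,v)\in\Zmc(X)$. Let $\gr$ consist
of the assertions of $\Omc$ and all instances of its inclusions. This is a
finite set of ground axioms over $\NO$. The next lemma is the grounding step
of~\cite{BOP21}, which we prove to stay self-contained.

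\begin{lemma}\label{lem:ground}
Every model of $\Omc$ satisfies $\gr$. Every geometric interpretation that
satisfies $\gr$ meets Definition~\ref{def:model}.
\end{lemma}
\begin{proof}
A specifier matches the same sets under $\Zmc$ as the ground specifier that
replaces it. So an interpretation satisfies $\gr$ iff it satisfies $\Omc$ under
all assignments over $\NO$. It remains to see that $E@S$ denotes $\eta(E@S)$ in
$\dec{\eta}$ for ground $S$ over $\NO$. A closed $S$ matches $F^\star_T$ only
for $T=S$. An open $S$ matches $F^\star_T$ iff $T\Rightarrow S$, and the union
of the corresponding regions $\eta(E@T)$ is $\eta(E@S)$, by monotonicity and
because $S\Rightarrow S$.\qed
\end{proof}

\section{From Satisfiability to Convex Geometric Models}\label{sec:convex}

The only geometric fact we need is the construction of Franke and
Muthiah~\cite[proof of Theorem~1]{FM18}, which we express as a map. Let
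$\Sigma\subseteq\Reals^m$ be the convex hull of the unit vectors
$e_1,\dots,e_m$. Given elements $d_1,\dots,d_m$ of a set $\Delta$, define
\begin{equation}\label{eq:pi}
\pi\colon\Sigma\to\Delta,\qquad \pi(x)=d_i
\quad\text{for the largest $i$ with $x_i>0$.}
\end{equation}
In particular, $\pi(e_i)=d_i$.

\begin{lemma}\label{lem:convex}
The set $\pi^{-1}(U)$ is convex for every $U\subseteq\Delta$.
\end{lemma}
\begin{proof}
Let $x,y\in\Sigma$ and $z=\lambda x+(1-\lambda)y$ with $0<\lambda<1$. Then
$z_i>0$ iff $x_i>0$ or $y_i>0$. Hence $\pi(z)$ is $\pi(x)$ or $\pi(y)$.\qed
\end{proof}

\begin{lemma}\label{lem:pullback}
Let $\Kmc$ be a finite set of ground axioms without negative role inclusions.
If a valuation $\nu$ satisfies $\Kmc$, then so does a convex geometric
interpretation.
\end{lemma}
\begin{proof}
Choose a non-empty finite set $\{d_1,\dots,d_m\}$ in the domain of $\nu$ that
contains $\nu(a)$ for each individual name $a$ in $\Kmc$, and both components
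of some pair in $\nu(P)$ for each role $P$ in $\Kmc$ with
$\nu(P)\neq\emptyset$. Let $\pi$ be as in~\eqref{eq:pi}. For $a$ in $\Kmc$, let
$\eta(a)$ be a unit vector with $\pi(\eta(a))=\nu(a)$, and place the other
individual names anywhere. For all $A$, $R$ and ground $S$, put
\begin{align*}
\eta(A@S)&=\pi^{-1}\bigl(\nu(A@S)\bigr),\\
\eta(R@S)&=\pi^{-1}\bigl(\nu(\exists R@S)\bigr)\times
           \pi^{-1}\bigl(\nu(\exists R^-@S)\bigr).
\end{align*}
These regions are convex by Lemma~\ref{lem:convex}. Taking the converse swaps
the factors, so every ground role $P$, inverse or not, satisfies
\begin{equation}\label{eq:role}
\eta(P)=\pi^{-1}\bigl(\nu(\exists P)\bigr)\times
        \pi^{-1}\bigl(\nu(\exists P^-)\bigr).
\end{equation}
Domains, ranges, preimages and products preserve containment. Hence $\eta$ is
monotone and satisfies the role inclusions of $\Kmc$. It satisfies the
assertions because $\pi(\eta(a))=\nu(a)$.

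Let $P$ be a role in $\Kmc$. If $\nu(P)$ is empty, so are both factors
in~\eqref{eq:role}. Otherwise the second factor contains a unit vector, by the
choice of the $d_i$. In either case the domain of $\eta(P)$ is the first
factor. Thus $\eta(B)=\pi^{-1}(\nu(B))$ for every basic concept $B$ in $\Kmc$.
Preimages preserve intersections, containment and the empty set, so $\eta$
satisfies the concept inclusions of $\Kmc$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Under conventions (C1) and (C2), every finite satisfiable \dla{} ontology
$\Omc$ without negative role inclusions has a convex geometric model.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ground}, the valuation induced by a model of $\Omc$ satisfies
$\gr$. Lemma~\ref{lem:pullback} gives a convex geometric interpretation that
satisfies $\gr$, and this is a geometric model of $\Omc$ by
Lemma~\ref{lem:ground}.\qed
\end{proof}

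If $\gr$ contains $k$ individual names and $r$ roles up to inversion, dimension
$\max(1,k+2r)$ suffices. For a ground ontology we have $\gr=\Omc$, and
Theorem~\ref{thm:main} needs neither convention.

\section{Adding Temporal Attributes}\label{sec:time}

We now turn to \dlt{}~\cite{OKR19,BOP21}. An interpretation comes with an
interval $\Delta_T$ of natural numbers, finite or infinite, that contains the
time points in use. There are seven \emph{temporal attributes}. The attributes
\att{time}, \att{before}, \att{after}, \att{until} and \att{since} take time
points as values, while \att{between} and \att{during} take intervals $[s,t]$,
that is, pairs of time points. All other attributes, including the marker, keep
abstract values. Time points and intervals are annotations that denote
themselves. Object variables are typed and may be endpoints of intervals.
Specifiers, annotation sets and assignments must respect the types.

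The set $\NO$ now also contains the time points in $\Omc$ and the intervals
formed from them, so that $\gr$ is again a finite set of ground axioms over
$\NO$. The proofs of Lemmas~\ref{lem:ground} and~\ref{lem:pullback} do not
depend on the kinds of values in annotation sets, and apply unchanged.

A set $H\subseteq\Delta_T$ \emph{satisfies}
\begin{itemize}
\item $\av{\att{time}}{t}$ if it contains $t$;
\item $\av{\att{before}}{t}$ (resp.\ $\av{\att{after}}{t}$) if it contains some
$j<t$ (resp.\ $j>t$);
\item $\av{\att{until}}{t}$ (resp.\ $\av{\att{since}}{t}$) if it contains all
$j\in\Delta_T$ with $j\leq t$ (resp.\ $j\geq t$);
\item $\av{\att{between}}{[s,t]}$ (resp.\ $\av{\att{during}}{[s,t]}$) if it
contains some (resp.\ every) $j$ with $s\leq j\leq t$.
\end{itemize}
Below, $\tau$ ranges over the non-empty finite sets of such pairs, and $j$ over
$\Delta_T$. For a sequence of sets $(U_j)_j$, let
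\[
\Theta_\tau\bigl((U_j)_j\bigr)=\bigl\{u \bigm| \{j\mid u\in U_j\}
\text{ is non-empty and satisfies all pairs in }\tau\bigr\}.
\]

\begin{definition}[Global Interpretation]
Let $(\Imc_j)_j$ be non-temporal interpretations, called \emph{snapshots}, that
share with $\Imc$ their domains and the denotations of individual and
annotation names. Then $\Imc$ is \emph{global} for $(\Imc_j)_j$ if
\begin{equation}\label{eq:global}
E^\Imc[G\cup\tau]=\Theta_\tau\bigl((E^{\Imc_j}[G])_j\bigr)
\end{equation}
for all $E$, all $\tau$ and all annotation sets $G$ without temporal
attributes. A \dlt{} ontology is \emph{satisfiable} if it has a model that is
global for some sequence of snapshots.
\end{definition}

As in~\cite[Definition~7]{BOP21}, facts of $\Imc$ without temporal attributes
are not tied to the snapshots.

\begin{definition}[Temporal Geometric Model]\label{def:tmodel}
A \emph{geometric model} of a \dlt{} ontology $\Omc$ is a geometric
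interpretation $\eta$ that meets Definition~\ref{def:model} and for which there
are non-temporal geometric interpretations $(\eta_j)_j$ of the same dimension,
agreeing with $\eta$ on individual names, such that
\begin{equation}\label{eq:gglobal}
\eta(E@[G\cup\tau])=\Theta_\tau\bigl((\eta_j(E@[G]))_j\bigr)
\end{equation}
for all $E$, all $\tau$ and all $G$ over $\NO$ without temporal attributes.
\end{definition}

The definition in~\cite{BOP21} asks for~\eqref{eq:global} between the decodings
of $\eta$ and of the~$\eta_j$, with all time points and intervals admitted in
the former. A decoding stores $\eta(E@[F])$ under the annotation set $F$, so
\eqref{eq:gglobal} is this requirement under (C2). We impose it for all seven
temporal attributes, whether or not they occur in $\Omc$. Here too the marker
has to be excluded, even for ground ontologies without roles.

\begin{example}\label{ex:global}
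The ontology
\[
A(a)@[\av pu,\av{\att{time}}1],\quad A(a)@[\av pv,\av{\att{time}}2],\quad
A@\open{\av{\att{during}}{[1,2]}}\sqsubseteq\bot
\]
is satisfiable: let $A(a)@[\av pu]$ at time $1$ and $A(a)@[\av pv]$ at time $2$
be the only facts in the snapshots. In a geometric model, monotonicity puts
$\eta(a)$ in both $\eta_1(A@\open{\,})$ and $\eta_2(A@\open{\,})$. If the
decodings had to satisfy~\eqref{eq:global} for $G=\{(\star,\star)\}$, we would
get $\eta(a)\in\eta(A@\open{\av{\att{during}}{[1,2]}})$, which violates the
inclusion.\hfill$\triangleleft$
\end{example}

A specifier in an axiom is \emph{atemporal} if, under assignments that satisfy
the prefix, it never matches an annotation set with a temporal attribute.
Temporal attributes on roles can rule out convex
models~\cite[Example~10]{BOP21}. On concepts they need no restriction.

\begin{theorem}\label{thm:time}
Under conventions (C1) and (C2), every finite satisfiable \dlt{} ontology
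$\Omc$ without negative role inclusions, and with only atemporal specifiers on
roles, has a convex geometric model. The snapshots $\eta_j$ can be chosen
convex as well.
\end{theorem}
\begin{proof}
Let $\Imc$ be a model of $\Omc$ that is global for $(\Imc_j)_j$. Its valuation
satisfies $\gr$ by Lemma~\ref{lem:ground}. Take $\pi$ and $\eta$ from the proof
of Lemma~\ref{lem:pullback}, and reset $\eta(R@S)$ to $\emptyset$ whenever $S$
contains a temporal attribute. This preserves monotonicity, since if
$S\Rightarrow T$ and $T$ contains a temporal attribute, then so does $S$. No
such role occurs in $\gr$. Hence $\eta$ is still convex and satisfies $\gr$,
and it meets Definition~\ref{def:model} by Lemma~\ref{lem:ground}.

Define convex geometric interpretations $\eta_j$ by
\[
\eta_j(a)=\eta(a),\qquad
\eta_j(A@S)=\pi^{-1}\bigl((A@S)^{\Imc_j}\bigr),\qquad
\eta_j(R@S)=\emptyset .
\]
For a role name, both sides of~\eqref{eq:gglobal} are empty. For a concept
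name, observe that a point $x\in\Sigma$ lies in $\pi^{-1}(U_j)$ for exactly
those $j$ for which $\pi(x)$ lies in $U_j$, while a point outside $\Sigma$ lies
in none of these sets. Therefore
\begin{equation}\label{eq:commute}
\pi^{-1}\bigl(\Theta_\tau((U_j)_j)\bigr)
=\Theta_\tau\bigl((\pi^{-1}(U_j))_j\bigr)
\end{equation}
for every sequence $(U_j)_j$. Applying $\pi^{-1}$ to~\eqref{eq:global} now
gives~\eqref{eq:gglobal}.\qed
\end{proof}

The dimension bound is the same as before, even if $\Delta_T$ is infinite. The
proof uses only that no role in $\gr$ mentions a temporal attribute, so roles
such as $R@\open{\,}$ are allowed too. Both theorems also hold, with the same
proofs, if $\NO$ is enlarged by finitely many names other than the marker and
by finitely many time points with their intervals.

\section{Related Work}\label{sec:related}

Bourgaux et al.~\cite{BGKLO24} compare region-based embeddings and their formal
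guarantees. We discuss the constructions closest to ours and the origin of its
ingredients.

\mypar{Convex Models of Ontologies.}
Guti\'errez-Basulto and Schockaert~\cite{GS18} place the elements of a finite
model at unit vectors, as we do with the $d_i$, and then take convex hulls.
Their result covers all quasi-chained rules and reproduces the facts of the
model exactly, which is more than the theorems above require. The midpoint
argument in Example~\ref{ex:marker} follows examples in~\cite{GS18,BOP21}.
Lacerda et al.~\cite{LOG23} obtain faithful convex models for normalised
$\mathcal{ELH}$, and Louren\c{c}o et al.~\cite{LMOPS26} obtain faithful box
models for DL-Lite$^{\mathcal H}$ without conjunction. Both start from finite
canonical models, and neither treats annotations or time. Describing a role by
a head region and a tail region is familiar from box
embeddings~\cite{ACLS20,JCH24}. The observation that one witness for the domain
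and one for the range of each role suffice underlies the translation of DL-Lite
into one-variable first-order logic~\cite{ACKZ07}.

\mypar{Unions and Time.}
The attributes \att{before}, \att{after} and \att{between} denote unions, which
usually destroy convexity. Cone semantics~\cite{OLW20} handles disjunction by
changing its geometric meaning. For a role-free metric temporal logic, Redlich
and Bosse~\cite{RB26} study the limits of single boxes and the use of finite
unions of boxes. We keep both set-theoretic union and convexity by using the
cells of Franke and Muthiah~\cite{FM18}, who proved that every binary code is
realised by convex sets that need not be open or closed.
Lemma~\ref{lem:convex} is their observation. What we add is its combination
with product roles and its application to an arbitrary attributed or temporal
model.

\section{Conclusion}\label{sec:conclusion}

Under conventions (C1) and (C2), both existence theorems of~\cite{BOP21} follow
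by taking preimages along one map, and the temporal theorem extends to all
seven temporal attributes on concepts. The construction concerns existence
only. Its product roles may satisfy assertions that fail in the original model,
and its regions need not be closed. The latter is unavoidable under
Definition~\ref{def:tmodel}: if $A@[\av{\att{time}}1]$ and
$A@[\av{\att{time}}2]$ have disjoint non-empty regions, then their union, the
region of $A@[\av{\att{between}}{[1,2]}]$, cannot be convex when both are
closed. Whether regions of this kind can be learned from data is a separate
question.

\appendix

\section{Geometric Models Without the Conventions}

Call a geometric model \emph{unrestricted} if it meets the definitions as
printed in~\cite{BOP21}. That is, its decoding satisfies $\Omc$ under all
assignments and, in the temporal case, the decodings satisfy~\eqref{eq:global}
for all annotation sets, including those with the marker. Our examples show
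that satisfiability does not guarantee a convex unrestricted model. The same
construction still works as soon as some unrestricted model exists.

\begin{proposition}\label{prop:unrestricted}
Let $\Omc$ be a finite ontology without negative role inclusions, either in
\dla{}, or in \dlt{} with only atemporal specifiers on roles. If $\Omc$ has an
unrestricted geometric model, then it has a convex one.
\end{proposition}
\begin{proof}
Let $\nu$ be a geometric interpretation, $\Zmc$ any assignment in its decoding,
and $F$ the least annotation set that a specifier $S$ matches under $\Zmc$. As
in Lemma~\ref{lem:ground}, the extension of $E@S$ in $\dec{\nu}$ is
\begin{itemize}
\item $\nu(E@T)$, if $S$ is closed or a variable and $F=F^\star_T$ for a ground
$T$ over $\NO$;
\item $\nu(E@\open{G})$, if $S$ is open and $G=F\setminus\{(\star,\star)\}$ is
over $\NO$;
\item empty in all other cases, in which we call $S$ \emph{void} under $\Zmc$.
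\end{itemize}
Neither this case distinction nor the truth of a prefix depends on $\nu$. For
each inclusion of $\Omc$ and each assignment satisfying its prefix, replace the
specifiers accordingly. Discard the result if a specifier on the left is void.
If only the specifier on the right is void, replace the right-hand side of a
concept inclusion by $\bot$, and replace a role inclusion $P\sqsubseteq Q$ by
$\exists P\sqsubseteq\bot$. Together with the assertions, this gives a set
$\Kmc$ of ground axioms, which is finite because $\NO$ is. A geometric
interpretation satisfies $\Kmc$ iff its decoding satisfies $\Omc$ under all
assignments. Applying Lemma~\ref{lem:pullback} to $\Kmc$ and an unrestricted
model $\nu$ gives a convex $\eta$ that settles the case without time.

In the temporal case, no role in $\Kmc$ mentions a temporal attribute. Empty
the regions of all roles that do, as in the proof of Theorem~\ref{thm:time}.
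Given the snapshots $\nu_j$ of $\nu$, put $\eta_j(a)=\eta(a)$,
$\eta_j(A@S)=\pi^{-1}(\nu_j(A@S))$ and $\eta_j(R@S)=\emptyset$. For a concept
name and any annotation set, the extension in the decoding of $\eta$ or
$\eta_j$ is the preimage of the one for $\nu$ or $\nu_j$. Hence
\eqref{eq:global} is inherited by~\eqref{eq:commute}. For a role name, both
sides of~\eqref{eq:global} are empty.\qed
\end{proof}

\end{document}
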